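\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\I}{\mathcal I}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}\ }

\title{\textsc{\large Quasi Maximum Likelihood in Levels with Unmodelled Idiosyncratic Trends: A Sharp Threshold for Spurious Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Gaussian quasi maximum likelihood estimator of a large dynamic factor model that is fitted to levels and treats every idiosyncratic component as white noise. In truth, only $n_0$ series have a stationary idiosyncratic component. The other $n_1$, whose identity is unknown, have idiosyncratic unit roots, local levels or local linear trends. When the factors are common trends, we show that the factor space and the common components of the $n_0$ series are consistently estimated if $n_0\log T/n_1$ stays above an explicit constant, and not if it stays below it. The constant is about $1.35$ for one factor and idiosyncratic random walks, and does not depend on the parameters. The share of series with their own trend may therefore tend to one. When the factors are cointegrated, any share bounded away from one is tolerated, provided that the number of fitted factors is at least of order $n_1/n_0$, and this order is necessary. No restriction such as $T/n\to0$ is needed.
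\end{abstract}

\section{Introduction}

Trends and output gaps are levels, and so there is good reason to fit large factor models to macroeconomic data without differencing them. The obstacle is that many series have stochastic trends of their own. Principal components (PCs) of such series are smooth functions of time that look like factors even when there are none \citep{OW}, and the theory of PCs in levels excludes them \citep{Bai}.

\citet{BL} propose Quasi Maximum Likelihood (QML) together with the Kalman smoother (KS). Their consistency result is for panels without idiosyncratic trends. When such trends are present, they consider the basic procedure no longer usable and add a latent state for each trend. This requires knowing which series are affected. It also requires their share to vanish, although in US data the affected series are roughly half of the panel, and its justification is informal.

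In this paper we ask what happens if the idiosyncratic trends are ignored and the basic quasi-likelihood is maximized anyway. Let $n_1$ series have an idiosyncratic trend, let $n_0=n-n_1$ have none, and fit $k\ge r$ factors, where $r$ is the true number. We obtain three results. First, if the factors are common trends, consistency is decided by whether $n_0\log T/n_1$ is above or below a universal constant $\kappa_{r,k}$. Thus a vanishing share of well-behaved series, which nobody has singled out, is enough to recover the factors. By contrast, PCs in levels fail for every fixed $k$ once a positive share of the series has idiosyncratic random walks. Second, if the factors are cointegrated, the estimator is consistent when $k$ is a large enough multiple of $n_1/n_0$, and it is inconsistent when $k$ is too small a multiple. Third, the residuals reveal exactly which series have a trend.

The reason is that the likelihood estimates one variance for each series. Once these are concentrated out, it adds up the \emph{logarithms} of the residual variances. Giving up a common trend then costs about $\log T$ for each of the $n_0$ series. A spurious factor gains only a constant for each of the $n_1$ series, however large their trends are, because it removes only a fraction of their variance. To turn this accounting into a proof, we have to control logarithms of distances uniformly over all $k$-dimensional subspaces of $\mathbb R^T$, including those that fit some series exactly.

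QML theory for stationary panels is in \citet{DGR} and \citet{BaiLi}. PCs of differenced data \citep{BN,BLL} allow for idiosyncratic unit roots, but the implied levels inherit a cross-sectional average of the idiosyncratic trends. With $n_1\asymp n$ random walks, this average has variance of order $t/n$, which vanishes over the whole sample only if $T/n\to0$. Among recent contributions, \citet{HMX} allow for trends of unknown form but estimate cyclical factors from forecast errors, and \citet{AHT} work in levels with stationary idiosyncratic components. We know of no earlier result on the likelihood in levels with unmodelled idiosyncratic trends. The role of Karhunen--Lo\`eve expansions in spurious fits comes from \citet{Phillips} and \citet{OW}. Concave functions of distances, and their analysis by reweighting, are familiar in robust subspace recovery \citep{Zhang,LM}.

The paper is organized as follows. Section \ref{sec:model} gives the model. Section \ref{sec:est} defines the estimator and states the threshold. Section \ref{sec:coint} treats cointegrated factors and mixtures of trends, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

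\section{Model and assumptions}\label{sec:model}

We observe the $T\times n$ matrix $X$ with columns
\[
x_i=\chi_i+\xi_i,\qquad \chi_i=F\lambda_i,\qquad i=1,\ldots,n,
\]
where $F$ is the $T\times r$ matrix of factors. The series are split into two unknown sets: the \emph{regular} series $\I_0$, of size $n_0$, and the \emph{trending} series $\I_1$, of size $n_1$. Limits are taken as $T\to\infty$, with $r\ge1$ fixed and
\[
T^{c}\le n_0\le n\le T^{C}.
\]
Here and below $c$ and $C$ are positive constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\HS$ for the Frobenius norm.

\begin{ass}\label{a:F}
$F=(F^1\ F^0)$, with $r_1$ and $r_0=r-r_1$ columns, where: (a) $T^{-1/2}F^1_{\lceil T\cdot\rceil}$ converges weakly in $L^2(0,1)^{r_1}$ to a Brownian motion $W$ with positive definite covariance; (b) $T^{-1}F^{0\prime}F^0$ converges in probability to a positive definite matrix $\Gamma_0$, $F^{1\prime}F^0=O_p(T)$, and $\E\|F^{0\prime}v\|^4\le C\|v\|^4$ for all $v\in\mathbb R^T$; (c) $\|\lambda_i\|\le C$ for all $i$, and $\sum_{i\in\I_0}\lambda_i\lambda_i'\ge c\,n_0I_r$.
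\end{ass}

\begin{ass}\label{a:reg}
The matrix $\Xi_0=(\xi_i)_{i\in\I_0}$ satisfies $\|\Xi_0\|^2=O_p(n_0+T)$, and $\max_{i\in\I_0}\|\xi_i\|^2\le CT$ with probability tending to one.
\end{ass}

To describe the trends, define three lower triangular $T\times T$ matrices by
\[
[K_1]_{ts}=T^{-1},\qquad [K_2]_{ts}=tT^{-2},\qquad [K_3]_{ts}=(t-s)T^{-2},\qquad s\le t .
\]
Applied to white noise, $K_1$ generates a random walk or a local level. The matrix $K_2$ generates the term $\beta_{it}t$, with $\beta_{it}$ a random walk, used by \citet{BL}. The matrix $K_3$ generates the local linear trend of \citet{Harvey}.

\begin{ass}\label{a:trend}
Each $i\in\I_1$ has a type $g(i)\in\{1,2,3\}$, and $\xi_i=a_i\zeta_i$ with $\zeta_i=K_{g(i)}\varepsilon_i+\nu_i$, where: (a) $a_i$ is non-random and $cT\le a_i\le T^C$; (b) the $\varepsilon_i\sim\mathcal N(0,I_T)$ are jointly Gaussian, and their joint covariance matrix has norm at most $C$; (c) $\E\max_i\|\nu_i\|^4\to0$; (d) given $(\xi_j)_{j\in\I_1\setminus\{i\}}$, the vector $\zeta_i$ is Gaussian with covariance at least $cK_{g(i)}K_{g(i)}'$; (e) $(\varepsilon_i,\nu_i)_{i\in\I_1}$ is independent of $F$.
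\end{ass}

Assumption \ref{a:F} holds, after a rotation, for a Gaussian cointegrated VAR with $r_1$ common trends and no drift \citep{SSW}. Lagged loadings are covered by stacking the lags in $F$, provided the stacked loadings satisfy part (c). Assumption \ref{a:reg} allows for serial and cross-sectional correlation, and does not require Gaussianity. In Assumption \ref{a:trend}, $a_i\asymp T$ for a random walk and $a_i\asymp T^2$ for a local linear trend, while $\nu_i$ collects the terms of lower order. Parts (b) and (d) allow for mild cross-correlation. The idiosyncratic components of \citet{BL}, including levels and slopes, satisfy Assumptions \ref{a:reg} and \ref{a:trend} when their initial values are zero and the eigenvalues of the innovation covariance matrix are bounded away from zero.

For one result we also need the regular loadings to be in general position.

\begin{ass}\label{a:gen}
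For each $\eta>0$ there is $c_\eta>0$ such that, for large $T$, $\sum_{i\in J}\lambda_i\lambda_i'\ge c_\eta n_0I_r$ for all $J\subset\I_0$ with $\#J\ge\eta n_0$.
\end{ass}

This holds if the empirical distribution of these loadings converges to a law that gives no mass to any proper subspace.

The matrices $K_g$ discretize the operators $\mathcal K_1y(z)=\int_0^zy$, $\mathcal K_2y(z)=z\int_0^zy$ and $\mathcal K_3=\mathcal K_1^2$ on $L^2(0,1)$. Let $\mu_{g1}\ge\mu_{g2}\ge\cdots$ be the eigenvalues of $\mathcal K_g\mathcal K_g^*$. Then
\begin{equation}\label{eq:mu}
\mu_{1j}=\{(j-\tfrac12)\pi\}^{-2},\qquad \mu_{2j}\asymp j^{-2},\qquad \mu_{3j}\asymp j^{-4}.
\end{equation}
The first formula is classical and the third is in \citet{GHT}. The second follows from $\mu_{1j}/16\le\mu_{2j}\le\mu_{1j}$, where the lower bound is obtained by restricting $\mathcal K_2$ to functions supported on $[1/2,1]$. For a given type, which we drop from the notation, and independent standard normal variables $Z_j$, define
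\[
R_l=\sum_{j>l}\mu_jZ_j^2,\qquad \kappa_{r,k}=\E\log\frac{R_{k-r}}{R_k}.
\]
Thus $R_l$ is what remains of a normalized trend after removing its $l$ leading Karhunen--Lo\`eve terms.

\section{Estimation and asymptotic properties}\label{sec:est}

Fix $k\ge r$ and a variance floor $\underline\sigma^2>0$. The working model is
\begin{equation}\label{eq:work}
x_{it}=b_i'f_t+e_{it},\qquad e_{it}\sim\mathcal N(0,\sigma_i^2),\quad\sigma_i^2\ge\underline\sigma^2,\qquad (f_1'\cdots f_T')'\sim\mathcal N(0,\Omega),
\end{equation}
where $b_i\in\mathbb R^k$ and the $e_{it}$ are independent of each other and of the factors. The matrix $\Omega$ ranges over any family of positive definite matrices that contains $I_{kT}$. An unrestricted VAR for $f_t$ gives the quasi-likelihood of \citet[Section 3]{BL} in static form, and $\Omega=I_{kT}$ gives classical factor analysis. It is essential that there is no upper bound on $\sigma_i^2$.

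A \emph{QML estimator} is any parameter value at which the log-likelihood of \eqref{eq:work} is within $T\log T$ of its supremum and its gradient in the loadings vanishes. Such values always exist, because the likelihood is bounded and attains its maximum in the loadings when the other parameters are fixed. They include every global maximizer, and every fixed point of the Expectation Maximization (EM) algorithm that comes this close to the supremum.

Let $\wh f$ be the $T\times k$ matrix of KS estimates of the factors, and let $\wh\chi_i=\wh f\,\wh b_i$. We measure the error by
\[
\MSE=\frac1{n_0T}\sum_{i\in\I_0}\|\wh\chi_i-\chi_i\|^2 .
\]
By Assumption \ref{a:F}(c), $\min_HT^{-1}\|F-\wh fH\|_\HS^2\le C\cdot\MSE$, so upper bounds on the MSE also apply to the factors. The trends are not rescaled in this loss. An estimator that misses them has an MSE of order $T$.

\begin{prop}\label{p:1}
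Let Assumptions \ref{a:F}--\ref{a:trend} hold with $r_0=0$, and let all trending series be of the same type. The following hold for every QML estimator.

(a) If $\liminf n_0\log T/n_1>\kappa_{r,k}$ and Assumption \ref{a:gen} holds, then
\[
\MSE=O_p\left(\frac{\log T}{n_0}+\frac{n^2}{n_0^2\,T}\right)=o_p(1).
\]

(b) If $\limsup n_0\log T/n_1<\kappa_{r,k}$, then $\liminf\Prob(\MSE>\epsilon T)>0$ for some $\epsilon>0$.

(c) If $n_0\log T/n_1\to0$, then $T/\MSE=O_p(1)$.
\end{prop}

The threshold does not depend on the loadings, the size of the trends, the cross-correlations, the variance floor, or the dynamics fitted to the factors. Moreover, part (b) is not a worst-case statement: it holds for every design that satisfies the assumptions. For random walks, $\E e^{-sR_0}=(\cosh\sqrt{2s})^{-1/2}$, and Frullani's formula gives
\[
\kappa_{r,r}=2\int_0^\infty\left\{\prod_{j=1}^r\left(1+\frac{4y^2}{(2j-1)^2\pi^2}\right)^{1/2}-1\right\}\frac{\mathrm dy}{y\sqrt{\cosh y}},\qquad \kappa_{1,1}\approx1.35 .
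\]
This is a first-order result. The proof neglects terms of relative order $1/\log T$, so the constant is only a rough guide at usual sample sizes.

When $n_0\asymp n$, the rate in part (a) is $\min(\sqrt{n/\log T},\sqrt T)$. Up to the logarithm, this is the rate of \citet{BL} for panels without idiosyncratic trends. It is the likelihood that achieves this, and not the extra factors. Indeed, suppose that $r_0=0$, $\liminf n_1/n>0$, and the trends are random walks with $a_i\asymp T$. Then $k$ PCs in levels have $T/\MSE=O_p(1)$ for every fixed $k$, as we show at the end of Appendix \ref{app:1}.

The restriction of the loss to $\I_0$ cannot be avoided. Suppose that $\xi_i$ is a standard Gaussian random walk independent of everything else, and that the first factor is a random walk. Change its loading in series $i$ by $T^{-1/2}$. Given $F$, this shifts the mean of $\Delta x_i$ by a vector of norm $O_p(1)$, so the two laws of the data are contiguous. Yet it moves $T^{-1/2}\chi_i$ by a vector whose norm has a positive limit in distribution. Hence no estimator of $\chi_i$ is consistent, in mean square over the sample, under both laws.

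\section{Cointegrated factors, local levels, local linear trends}\label{sec:coint}

When $r_0>0$, some combinations of the factors are stationary cycles. Giving up a cycle costs only a constant for each regular series, so the factor $\log T$ is lost. However, the gain from one more spurious factor is of order $1/k$, and additional factors can make up for the loss.

\begin{prop}\label{p:2}
Let Assumptions \ref{a:F}--\ref{a:trend} hold. There are positive constants $c_*$ and $C_*$, not depending on $k$, such that the following hold for every $k\ge r$ and every QML estimator.

(a) For any $r_0\ge0$ and any mixture of types, if $\limsup n_1/n_0<c_*k$, then
\[
\MSE=O_p\left(\frac{\log T}{n}+\frac1T\right).
\]

(b) If $r_0\ge1$, all trending series are of the same type, and $\liminf n_1/n_0>C_*k$, then $\liminf\Prob(\MSE>\epsilon)>0$ for some $\epsilon>0$.
\end{prop}

Part (a) has two consequences. Under the condition $n_1/n\to0$ of \citet{BL}, the choice $k=r$ is consistent, with no additional states and no knowledge of $\I_1$. Moreover, any share of trending series bounded away from one can be handled with a fixed number of factors. By part (b), this number must be of order $n_1/n_0$ when that ratio is large.

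The fit also identifies the trending series. Let $\wh\I$ be the set of $i$ with $T^{-1}\|x_i-\wh\chi_i\|^2\le\sqrt T$. Compute a QML estimator with $r$ factors from the series in $\wh\I$, and let $\wh\I_0\subset\wh\I$ be the series that pass the same test again.

\begin{prop}\label{p:3}
Under the conditions of Proposition \ref{p:1}(a) or \ref{p:2}(a), $\Prob(\wh\I_0=\I_0)\to1$.
\end{prop}

Any estimator computed from $\wh\I_0$ therefore coincides, with probability tending to one, with the same estimator computed from $\I_0$. Pointwise rates and limit distributions for panels without idiosyncratic trends, such as those of \citet{Bai}, carry over whenever $\I_0$ satisfies their assumptions.

\section{Concluding remarks}\label{sec:concl}

A likelihood with free idiosyncratic variances resists spurious factors far better than principal components do. For common trends, it works as long as the regular series number more than $\kappa_{r,k}n_1/\log T$. For cycles, it works as long as the number of fitted factors keeps pace with $n_1/n_0$.

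Some questions remain open. Our results concern approximate maximizers of the quasi-likelihood, and we do not prove that the EM algorithm reaches one from a given starting point. We have not treated deterministic terms, non-Gaussian trend innovations, or the boundary case of Proposition \ref{p:1}. Finally, we do not know whether the logarithm in the rates can be removed without the selection step of Proposition \ref{p:3}.

\appendix
\section{Preliminary results}\label{app:0}

We rescale the data so that $\underline\sigma^2=1$. Inequalities between random quantities are understood to hold with probability tending to one. In particular, we work on the event $\|X\|_\HS\le T^C$. Constants may depend on $k$ unless we say otherwise. Subspaces $V\subset\mathbb R^T$ have dimension $k$ unless we say otherwise. We write $P_V$ for the projector on $V$, $M_V=I-P_V$, and $P_F$ for the projector on the columns of $F$.

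\step{The factors.} Let $s_F=\lambda_{\min}(F'F)$ and $D=F(F'F)^{-1}$. By Assumption \ref{a:F} and partitioned inversion, the lower right block of $(F'F)^{-1}$ is $T^{-1}(\Gamma_0^{-1}+o_p(1))$, and the other blocks are $O_p(T^{-2})$. Hence $\|F\|=O_p(T)$ and, uniformly in $v$,
\begin{equation}\label{eq:F}
s_F\ge c_FT,\qquad T^2/s_F=O_p(1)\ \text{ if }r_0=0,\qquad \|D'v\|\le O_p(T^{-1})\left(\|v\|+\|F^{0\prime}v\|\right),
\end{equation}
for some constant $c_F>0$.

\step{The trends.} Embed $\mathbb R^T$ isometrically in $L^2(0,1)$ by $v\mapsto\sqrt T\,v_{\lceil T\cdot\rceil}$. Then $F^1/T$ converges weakly to $W$, and $K_g\to\mathcal K_g$ in Hilbert--Schmidt norm. For a given type, the eigenvalues $\mu_{j,T}$ of $KK'$ therefore satisfy $\sum_j|\mu_{j,T}-\mu_j|\to0$. Put $R_{l,T}=\sum_{j>l}\mu_{j,T}Z_j^2$. Since $R_{l,T}\ge\mu_{l+j,T}(Z_{l+1}^2+\cdots+Z_{l+j}^2)$ for every $j$, each negative moment of $R_{l,T}$ is bounded for large $T$. In particular,
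\begin{equation}\label{eq:R}
\E\log R_{l,T}\to\E\log R_l,\qquad \E R_{k,T}^{-2}\le(k\mu_{2k+4,T})^{-2}.
\end{equation}
We use two standard facts on Gaussian vectors.
\begin{itemize}
\item[(G1)] If $u$ is Gaussian with any mean and with covariance at least $cKK'$, and $\dim V\le l$, then $\|M_Vu\|^2$ is stochastically larger than $cR_{l,T}$. This follows from the inequality of \citet{And} and the interlacing of eigenvalues.
\item[(G2)] If $\varepsilon$ is Gaussian with covariance at most $CI$, then $\mathrm{Var}\,G(\varepsilon)\le C\,\E\|\nabla G(\varepsilon)\|^2$. This is the Poincar\'e inequality.
\end{itemize}
For $i\in\I_1$, define
\[
m_i=F\lambda_i/a_i,\qquad u_i=x_i/a_i=m_i+\zeta_i,\qquad d_i(V)=\|M_Vu_i\| .
\]
Note that $\max_i\|m_i\|\le C\|F\|/T=O_p(1)$. Let $\mathcal E(V)$ consist of the $k$ trending series with the smallest $d_i(V)$, or of all of them if $n_1\le k$.

\subsection{Reduction to a logarithmic criterion}

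For $v\ge0$, let $\rho(v)=\min_{s\ge1}(\log s+v/s)$. It equals $v$ for $v\le1$ and $1+\log v$ for $v\ge1$. It is increasing and concave, $\rho'(v)=1/\max(1,v)$, and
\[
\max\{1+\log v,\ \log(1+v)\}\le\rho(v)\le1+\log(1+v).
\]
For a $T\times n$ matrix $L$ with columns $L_i$, put $\Phi(L)=\sum_i\rho(\|x_i-L_i\|^2/T)$. Put also $Q(V)=\Phi(P_VX)$. Let $\wh V$ be a $k$-dimensional space containing the columns of $\wh f$, and write $P=P_{\wh V}$ and $M=I-P$.

\begin{lem}\label{l:red}
There is a symmetric matrix $N$ with $0\le N\le P$ such that $\wh\chi_i=Nx_i$ for all $i$. Moreover,
\[
Q(\wh V)\le\Phi(NX)\le\Phi(L)+C\log T\qquad\text{for all $L$ of rank at most }k .
\]
\end{lem}

\begin{proof}
The score of $b_i$ is the conditional mean of the complete-data score, namely $\sigma_i^{-2}\{\wh f'x_i-(\wh f'\wh f+\Sigma)b_i\}$, where $\Sigma=\sum_t\mathrm{Var}(f_t|X)$ is positive definite. So we can take $N=\wh f(\wh f'\wh f+\Sigma)^{-1}\wh f'$. The first inequality holds because $\rho$ is increasing.

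Let $x=\mathrm{vec}\,X$, and write its working covariance as $\Sigma_c+\Sigma_e$, where $\Sigma_e$ is the diagonal part due to the $e_{it}$. Up to a constant, $-2/T$ times the log-likelihood is
\[
\mathcal L=T^{-1}\{\log\det(\Sigma_c+\Sigma_e)+x'(\Sigma_c+\Sigma_e)^{-1}x\}.
\]
The KS residual is $\wh e=\Sigma_e(\Sigma_c+\Sigma_e)^{-1}x$. Since $\Sigma_c\ge0$, the determinant is at least $\det\Sigma_e$ and the quadratic form is at least $\wh e'\Sigma_e^{-1}\wh e$. Thus $\mathcal L\ge\Phi(NX)$ at the estimator.

Conversely, let $V$ contain the columns of $L$, and let $U$ be an orthonormal basis of $V$. Choose $\Omega=I$, $b_i=U'x_i/\sqrt T$ and $\sigma_i^2=\max(1,\|M_Vx_i\|^2/T)$. The quadratic form is then the minimum over $f$ of $\sum_i\|x_i-fb_i\|^2/\sigma_i^2+\|f\|_\HS^2$. Taking $f=\sqrt TU$ gives
\[
\mathcal L\le Q(V)+k+\log\det\Big(I_k+\sum_ib_ib_i'/\sigma_i^2\Big)\le\Phi(L)+C\log T .
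\]
The estimator is within $2\log T$ of $\inf\mathcal L$, which completes the proof.
\end{proof}

\subsection{Uniform control of the trending series}

The first lemma shows that no subspace can be very close to more than $k$ trending series. It uses distances of one vector from the span of others, as in \citet{RV}.

\begin{lem}\label{l:small}
For every $p>0$, $\ \sup_V\sum_{i\in\I_1\setminus\mathcal E(V)}d_i(V)^{-p}=O_p(n_1)$.
\end{lem}

\begin{proof}
For $J\subset\I_1$ of size $k+1$, let $q_J$ be the smallest distance of one $u_i$, $i\in J$, from the span of the other $k$. Condition on $F$ and on the other series. By Assumption \ref{a:trend}(d) and (G1), $\E q_J^{-b}\le C_b$ for every $b>0$ and large $T$. Hence $\sum_Jq_J^{-b}=O_p(n_1^{k+1})$.

For any $V$ and $J$, there are coefficients with $\max_{i\in J}|\alpha_i|=1$ such that $\sum_{i\in J}\alpha_iu_i$ is orthogonal to $V$. Then
\[
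q_J\le\Big\|\sum_{i\in J}\alpha_iu_i\Big\|=\Big\|\sum_{i\in J}\alpha_iM_Vu_i\Big\|\le(k+1)\max_{i\in J}d_i(V).
\]
Let $d_{(j)}$ be the $j$-th smallest of the $d_i(V)$, with $j>k$. Applying the last bound to all subsets of the $j$ closest series gives
\[
\binom j{k+1}\{(k+1)d_{(j)}\}^{-b}\le\sum_Jq_J^{-b}.
\]
With $b=2p(k+1)$, we obtain $d_{(j)}^{-p}\le O_p(1)(n_1/j)^{1/2}$, uniformly in $V$ and $j$. Now sum over $j$.
\end{proof}

Let $\E_\varepsilon$ denote expectation over an independent $\varepsilon\sim\mathcal N(0,I_T)$, with $F$ and $V$ held fixed.

\begin{lem}\label{l:lln}
Let $J$ be the set of trending series of a given type, and let $\psi$ be Lipschitz on $[0,\infty)$. Then
\[
\sup_V\Big|\sum_{i\in J}\big\{\psi(d_i(V))-\E_\varepsilon\psi(\|M_V(m_i+K\varepsilon)\|)\big\}\Big|=o_p(n).
\]
Moreover, $\ \sup_V\sum_{i\in J\setminus\mathcal E(V)}d_i(V)^{-4}\le n_1(k\mu_{2k+4})^{-2}+o_p(n)$.
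\end{lem}

\begin{proof}
Let $\Pi_l$ project on the $l$ leading eigenvectors of $KK'$. Replace $u_i$ by $\tilde u_i=m_i+\Pi_lK\varepsilon_i$, and $K\varepsilon$ by $\Pi_lK\varepsilon$. Uniformly in $V$, the sum changes by at most a variable with mean $Cn\{(\sum_{j>l}\mu_{j,T})^{1/2}+o(1)\}$. It is thus enough to treat the modified sum for fixed $l$.

Given $F$, the $\tilde u_i$ lie in a fixed space of dimension at most $r+l$, with orthonormal basis $O$. We have $\|M_V\tilde u_i\|=\|AO'\tilde u_i\|$, where $A=(O'M_VO)^{1/2}$ belongs to the compact set of symmetric contractions. The modified sum is Lipschitz in $A$ with constant $O_p(n)$. For each fixed $A$, it has conditional mean zero and, by (G2), conditional variance $O(n)$. A finite net in $A$ gives the first claim.

For the second claim, take $\psi(d)=\max(d,\theta)^{-4}$ with $\theta>0$, so that $d^{-4}\le\psi(d)+\theta d^{-5}$. By Lemma \ref{l:small}, the last term contributes $\theta\,O_p(n)$. By (G1) and \eqref{eq:R}, each expectation is at most $(k\mu_{2k+4,T})^{-2}$. Let $\theta\to0$.
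\end{proof}

Write $Q(V)=Q_0(V)+Q_1(V)+\sum_{i\in\I_1}\{1+\log(a_i^2/T)\}$, where $Q_0\ge0$ is the sum over the regular series. Define
\[
\Psi(V)=\sum_{i\in\I_1}\E_\varepsilon\log\|M_V(m_i+K_{g(i)}\varepsilon)\|^2 .
\]

\begin{lem}\label{l:psi}
We have $\sup_V|Q_1(V)-\Psi(V)|=o_p(n)$. If all trending series are of the same type, then, uniformly in $V$:

(i) $\Psi(V)\ge n_1\E\log R_k-o(n)$;

(ii) if $V$ contains the $l$ leading eigenvectors of $KK'$, then
\[
\Psi(V)\le n_1\big\{\E\log R_l+C\max_i\|M_Vm_i\|^2\big\}+o(n);
\]

(iii) if $\|M_VP_F\|<1$, then
\[
\Psi(V)\ge n_1\big\{\E\log R_{k-r}-C(\|P_FK\|_\HS+\|M_VP_F\|)^2\big\}-o(n).
\]
\end{lem}

\begin{proof}
Fix $\theta\in(0,1)$ and let $\psi(d)=\log(\theta^2+d^2)$, which is Lipschitz. The $i$-th term of $Q_1$ is $\rho(a_i^2d_i^2/T)-1-\log(a_i^2/T)$. Since $a_i^2/T\to\infty$, the bounds on $\rho$ show that this term is at most $\psi(d_i)$. They also show that it is at least $\psi(d_i)-\theta^2d_i^{-2}$, and at least $\psi(d_i)-C\log T$. Use the first lower bound outside $\mathcal E(V)$ and the second on $\mathcal E(V)$. By Lemma \ref{l:small}, $Q_1(V)$ is within $\theta^2O_p(n)+C\log T$ of $\sum_i\psi(d_i(V))$. By (G1), replacing $\log d^2$ by $\psi(d)$ changes $\Psi$ by at most $C\theta^2n$. Apply Lemma \ref{l:lln} and let $\theta\to0$.

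Part (i) follows from (G1) and \eqref{eq:R}. For (ii), average over $\pm\varepsilon$ and use the concavity of the logarithm:
\[
\E_\varepsilon\log\|M_V(m_i+K\varepsilon)\|^2\le\E_\varepsilon\log(\|M_VK\varepsilon\|^2+\|M_Vm_i\|^2)\le\E\log R_{l,T}+\|M_Vm_i\|^2\,\E R_{l,T}^{-1}.
\]

For (iii), Anderson's inequality gives $\Psi(V)\ge n_1\E_\varepsilon\log\|M_VK\varepsilon\|^2$. Let $V_1=P_V\,\spn(F)$, which has dimension $r$, and let $V_2$ be its orthogonal complement in $V$. Then $\|P_{V_1}-P_F\|=\|M_VP_F\|$ and $\|M_{V_2}K\varepsilon\|^2=\|M_VK\varepsilon\|^2+\|P_{V_1}K\varepsilon\|^2$. By (G1) and the Cauchy--Schwarz inequality,
\[
\E\log R_{k-r,T}-\E_\varepsilon\log\|M_VK\varepsilon\|^2\le\E_\varepsilon\frac{\|P_{V_1}K\varepsilon\|^2}{\|M_VK\varepsilon\|^2}\le C\|P_{V_1}K\|_\HS^2 .
\]
Finally, $\|P_{V_1}K\|_\HS\le\|P_FK\|_\HS+C\|M_VP_F\|$.
\end{proof}

\subsection{From a rough bound to the rate}

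The next lemma is deterministic. Part (b) is a perturbation argument in the style of \citet{DK}.

\begin{lem}\label{l:pert}
Let $Y=(Y_0\ Y_1)$ with $Y_0=FA'+\Xi$. Put $H=A'A$ and $h=\lambda_{\min}(H)>0$. Let $\vartheta_1\ge\vartheta_2\ge\cdots$ be the eigenvalues of $S=YY'$, and let $\tau\ge\vartheta_{k+1}$. Suppose that $0\le N\le P$, with $P$ a projector of rank $k$, and that $\|Y-NY\|_\HS^2\le\sum_{j>k}\vartheta_j+\Delta$. Then:

(a) $h\|(I-N)F\|^2\le2(\tau+\Delta+\|\Xi\|^2)$;

(b) if $4\tau\le hs_F$, then $h\|(I-N)F\|^2\le C(\Delta+\|\Xi\|^2+\tau\|Y_1'D\|^2/h)$.
\end{lem}

\begin{proof}
Note that $h\|(I-N)F\|^2\le\|(I-N)FA'\|^2$. Since $NY$ has rank at most $k$, the $j$-th squared singular value of $Y-NY$ is at least $\vartheta_{j+k}$. Using this for $j\ge2$ gives $\|Y-NY\|^2\le\vartheta_{k+1}+\Delta$. Part (a) follows from $FA'=Y_0-\Xi$.

For (b), let $v_j$ be orthonormal eigenvectors of $S$, let $\Pi$ project on those with $\vartheta_j>2\tau$, and put $\Pi^\perp=I-\Pi$ and $M=I-P$. Since $\sum_{j\le k}\|Mv_j\|^2=\sum_{j>k}\|Pv_j\|^2$,
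\[
\|MY\|_\HS^2-\sum_{j>k}\vartheta_j\ge\sum_{j\le k}(\vartheta_j-\vartheta_{k+1})\|Mv_j\|^2\ge\tfrac12\|M\Pi Y\|_\HS^2 .
\]
Also $\|Y-NY\|^2_\HS=\|MY\|_\HS^2+\|(P-N)Y\|_\HS^2$. Hence $\|(P-N)Y\|_\HS^2+\frac12\|M\Pi Y\|_\HS^2\le\Delta$. The decomposition $I-N=(P-N)+M\Pi+M\Pi^\perp$ now gives
\[
\|(I-N)FA'\|\le3\sqrt\Delta+2\|\Xi\|+\beta,\qquad\beta=\|\Pi^\perp FH^{1/2}\| .
\]
To bound $\beta$, use $F'D=I_r$ to write
\[
SD=FH+\Xi A+Y_0\Xi'D+Y_1Y_1'D .
\]
Multiply by $\Pi^\perp$ on the left and by $H^{-1/2}$ on the right. The left side becomes
\[
(S\Pi^\perp)(\Pi^\perp FH^{1/2})\{H^{-1/2}(F'F)^{-1}H^{-1/2}\},
\]
which has norm at most $2\tau\beta/(hs_F)\le\beta/2$. Since $\|AH^{-1/2}\|=1$, $\|\Pi^\perp Y\|\le\sqrt{2\tau}$ and $\|D\|=s_F^{-1/2}$, we obtain
\[
\beta/2\le\|\Xi\|+\sqrt{2\tau/h}\,\big(s_F^{-1/2}\|\Xi\|+\|Y_1'D\|\big)\le2\|\Xi\|+\sqrt{2\tau/h}\,\|Y_1'D\| .\qedhere
\]
\end{proof}

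\step{Application to the estimator.} Put
\[
\delta=T^{-1/2}\|(I-N)F\|,\qquad \wh v_i=T^{-1}\|x_i-Nx_i\|^2,\qquad w_i=\rho'(\wh v_i)\le1,
\]
and write $d_i=d_i(\wh V)$ and $\mathcal E=\mathcal E(\wh V)$. Since $\wh\chi_i-\chi_i=N\xi_i-(I-N)F\lambda_i$, the rank of $N$ is at most $k$, and $\wh\chi_i\in\wh V$, we have
\begin{equation}\label{eq:mse}
c\,T^{-1}\|MF\|^2\le\MSE\le C\delta^2+O_p(n_0^{-1}+T^{-1}).
\end{equation}

Let $Y_0$ have columns $\sqrt{w_i}\,x_i$ for $i\in\I_0$, and let $Y_1$ have columns $\sqrt{w_i}\,x_i$ for $i\in\I_1\setminus\mathcal E$. Apply Lemma \ref{l:red} to matrices $L$ whose columns in $\mathcal E$ are zero. These columns contribute at most $C\log T$ to $\Phi(L)$, and a non-negative amount to $\Phi(NX)$. For the other columns, use $\rho(v)\le\rho(\wh v_i)+w_i(v-\wh v_i)$. This gives
\[
\sum_{i\notin\mathcal E}w_i\|x_i-Nx_i\|^2\le\sum_{i\notin\mathcal E}w_i\|x_i-L_i\|^2+CT\log T .
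\]
Minimizing over $L$ shows that Lemma \ref{l:pert} applies with $\Delta=CT\log T$ and $\|\Xi\|\le\|\Xi_0\|$.

For $i\in\I_0$ we have $\wh v_i\le C(1+\delta^2)$, and for all $i$ we have $w_i\wh v_i\le1$. Therefore
\begin{equation}\label{eq:h}
h\ge\frac{c_1n_0}{1+\delta^2},\qquad\vartheta_{k+1}\le\|Y-NY\|_\HS^2\le nT,
\end{equation}
where $c_1$ does not depend on $k$. For $i\in\I_1\setminus\mathcal E$, we have $w_i\le1/\wh v_i\le T/(a_i^2d_i^2)$. By \eqref{eq:F},
\[
\|Y_1'D\|^2\le T\sum_{i\in\I_1\setminus\mathcal E}\frac{\|\lambda_i/a_i+D'\zeta_i\|^2}{d_i^2}\le O_p(T^{-1})\sum_{i\in\I_1\setminus\mathcal E}\frac{(1+\|\zeta_i\|+\|F^{0\prime}\zeta_i\|)^2}{d_i^2}=O_p\Big(\frac{n_1}T\Big).
\]
The last step uses the Cauchy--Schwarz inequality, Lemma \ref{l:small} with $p=4$, and the bound $\E\|F^{0\prime}\zeta_i\|^4\le C\,\E\|\zeta_i\|^4\le C$. By Lemma \ref{l:pert}(b), whenever $\vartheta_{k+1}\le\tau=O(nT)$ and $4\tau\le hs_F$,
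\begin{equation}\label{eq:master}
\delta^2\le(1+\delta^2)\,O_p\Big(\frac{\log T}{n_0}+\frac1T\Big)+(1+\delta^2)^2\,O_p\Big(\frac{nn_1}{n_0^2T}\Big).
\end{equation}

\section{Proof of Proposition \ref{p:1}}\label{app:1}

Write $\kappa=\kappa_{r,k}$.

\step{Above the threshold.} Choose $\eta>0$ such that $\kappa n_1\le(1-3\eta)n_0\log T$ for large $T$. In particular, $n=O(n_0\log T)$. Let $V^*$ contain the columns of $F$ and the $k-r$ leading eigenvectors of $KK'$. Then $Q_0(V^*)\le Cn_0$ and $M_{V^*}m_i=0$. Lemma \ref{l:red} and Lemma \ref{l:psi}(i)--(ii) give
\[
\sum_{i\in\I_0}\rho(\wh v_i)\le Q_0(V^*)+Q_1(V^*)-Q_1(\wh V)+C\log T\le Cn_0+\kappa n_1+o_p(n)\le(1-2\eta)n_0\log T .
\]
Since $(1-\eta)^2>1-2\eta$, at least $\eta n_0$ regular series have $\wh v_i\le T^{1-\eta}$. Each of them satisfies $\|(I-N)F\lambda_i\|^2\le2T(T^{1-\eta}+C)$. Summing over them and using Assumption \ref{a:gen}, we get $\delta^2=O_p(T^{1-\eta})$.

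By \eqref{eq:F} and \eqref{eq:h}, $nT/(hs_F)=O_p(T^{-\eta}\log T)$. So \eqref{eq:master} holds with $\tau=nT$. Moreover, $(1+\delta^2)nn_1/(n_0^2T)=O_p(T^{-\eta}\log^2T)$. Hence \eqref{eq:master} gives $\delta^2\le(1+\delta^2)o_p(1)$, and so $\delta=o_p(1)$. Substituting this back into \eqref{eq:master} and using \eqref{eq:mse} proves part (a).

\step{Below the threshold.} Now $n_0=O(n_1/\log T)$, so $n_1/n\to1$. For $\gamma\in(0,1)$, consider the event
\[
\mathcal A=\{\|F\|<\gamma T,\ \ s_F>(\gamma T/4)^2,\ \ \|P_FK\|_\HS<\gamma\}.
\]
With $F/T$ replaced by a point of $L^2(0,1)^r$ and $K$ by $\mathcal K$, these conditions define an open set. It contains $(\gamma/2)(\phi_{l+1},\ldots,\phi_{l+r})$ for large $l$, where the $\phi_j$ are the eigenfunctions of $\mathcal K\mathcal K^*$. Since $W$ has full support, $\liminf\Prob(\mathcal A)>0$.

Let $V^\circ$ be spanned by the $k$ leading eigenvectors of $KK'$. On $\mathcal A$, we have $Q_0(V^\circ)\le n_0(\log T+C)$ and $\|m_i\|\le C\gamma$. Suppose that also $\|MF\|\le\gamma^2T/4$, so that $\|MP_F\|\le\gamma$. By Lemma \ref{l:red}, $Q(\wh V)\le Q(V^\circ)+C\log T$. Lemma \ref{l:psi}(ii)--(iii) then yield
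\[
n_1(\kappa-C\gamma^2)\le n_0\log T+o_p(n_1),
\]
with $C$ free of $\gamma$. For small $\gamma$, this has probability tending to zero. Thus $\|MF\|>\gamma^2T/4$ on $\mathcal A$, apart from an event of vanishing probability. Part (b) follows from \eqref{eq:mse}.

\step{Far below the threshold.} Now $0\le Q_0(V)\le Cn_0\log T=o(n)$ for all $V$. By Lemmas \ref{l:red} and \ref{l:psi},
\begin{equation}\label{eq:near}
\Psi(\wh V)\le\inf_V\Psi(V)+o_p(n).
\end{equation}
Suppose that part (c) fails. By \eqref{eq:mse}, there are $p>0$ and $\epsilon_T\to0$ such that $\Prob(\|MF\|\le\epsilon_TT)\ge p$ along a subsequence.

The range of $\mathcal K$ is a Borel set of absolutely continuous functions, so the first coordinate of $W$ is almost surely outside it. Choose a compact set of paths with this property that has probability greater than $1-p/2$ under $W$. By weak convergence, $F/T$ is within $o(1)$ of this set with probability at least $1-p/2$. We can therefore select one outcome for each $T$, and pass to a further subsequence, so that all of the following hold:
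\begin{itemize}
\item $F/T\to\omega$ in $L^2(0,1)^r$, and the first coordinate $\omega_1$ is not in the range of $\mathcal K$;
\item $\|MF\|/T\to0$, and \eqref{eq:near} holds with $o(n)$ in place of $o_p(n)$;
\item the empirical law of the bounded vectors $T\lambda_i/a_i$, $i\in\I_1$, converges to the law of some $\lambda$;
\item an orthonormal basis of $\wh V$ converges weakly to $v_1,\ldots,v_k$.
\end{itemize}
Let $V_\infty=\spn(v_1,\ldots,v_k)$. The operator $\sum_jv_j\otimes v_j$ is a contraction with range in $V_\infty$. Hence, whenever $y_T\to y$ in norm,
\[
\|My_T\|^2\to\|y\|^2-\sum_j\langle y,v_j\rangle^2\ge\|M_{V_\infty}y\|^2 .
\]
In particular, the coordinates of $\omega$ belong to $V_\infty$.

Let $\zeta=\sum_j\sqrt{\mu_j}Z_j\phi_j$ be independent of $\lambda$. Put $u=\omega\lambda+\zeta$ and $\Psi_\infty(V)=\E\log\|M_Vu\|^2$. The logarithms in $\Psi$ are uniformly integrable by (G1). So the last display gives $\liminf\Psi(\wh V)/n_1\ge\Psi_\infty(V_\infty)$. For any fixed $k$-dimensional $V\subset L^2(0,1)$, its step-function approximations $V_T$ satisfy $\Psi(V_T)/n_1\to\Psi_\infty(V)$. By \eqref{eq:near}, $V_\infty$ minimizes $\Psi_\infty$ among subspaces of dimension at most $k$.

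Define the trace-class operator $S_\infty=\E[u\otimes u/\|M_{V_\infty}u\|^2]$. From $\log y\le y-1$ we get
\[
0\le\Psi_\infty(V)-\Psi_\infty(V_\infty)\le\tr(P_{V_\infty}S_\infty)-\tr(P_VS_\infty)\qquad\text{whenever }\dim V\le k .
\]
Thus $V_\infty$ maximizes $\tr(P_VS_\infty)$, and so it is invariant under $S_\infty$. Now $M_{V_\infty}u=M_{V_\infty}\zeta$, and $\zeta$ is symmetric, so the cross terms in $S_\infty$ vanish. Hence $S_\infty$ is the sum of an operator with range in $\spn(\omega)\subset V_\infty$ and of
\[
S_\zeta=\E[\zeta\otimes\zeta/\|M_{V_\infty}\zeta\|^2].
\]
It follows that $S_\zeta V_\infty\subset V_\infty$. Since $\mathcal K^*$ is injective, so is $S_\zeta$, and therefore $V_\infty=S_\zeta V_\infty$. Finally,
\[
S_\zeta v=\sum_j\sqrt{\mu_j}\,\E[Z_jG]\,\phi_j,\qquad G=\langle\zeta,v\rangle/\|M_{V_\infty}\zeta\|^2 .
\]
The variable $G$ is square integrable, so $\sum_j(\E[Z_jG])^2<\infty$ by Bessel's inequality. Thus $S_\zeta v$ is in the range of $\mathcal K$, and so is $\omega_1$. This contradiction proves part (c). $\Box$

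\step{The claim on principal components.} The leading PCs maximize $\tr(P_VS_T)$, where $S_T=XX'/(nT^2)$. By Assumption \ref{a:reg}, Assumption \ref{a:trend}(c) and (G2),
\[
\Big\|S_T-\frac FT\Big(\frac1n\sum_i\lambda_i\lambda_i'\Big)\frac{F'}T-b_TKK'\Big\|=o_p(1),\qquad b_T=\frac1{nT^2}\sum_{i\in\I_1}a_i^2\asymp1 .
\]
If the claim fails, select outcomes as above, so that also $S_T\to\omega\Sigma_\lambda\omega^*+b\mathcal K\mathcal K^*$ in norm for some $\Sigma_\lambda$ and $b>0$. Then $V_\infty$ contains $\omega$ and maximizes the trace for this limit, so it is invariant under $\mathcal K\mathcal K^*$. As before, it lies in the range of $\mathcal K$, which is a contradiction. $\Box$

\section{Proof of Proposition \ref{p:2}}

\step{The first discarded eigenvalue.} In part (a), $n=O(n_0)$. Let $l=\lfloor(k-r)/3\rfloor$. Let $V^*$ contain the columns of $F$ and the $l$ leading eigenvectors of each $K_gK_g'$. With $Y$ as in Appendix \ref{app:0},
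\[
\vartheta_{k+1}\le\|M_{V^*}Y\|^2\le\|\Xi_0\|^2+T\sup_v\sum_{i\in\I_1\setminus\mathcal E}\frac{\langle v,\zeta_i\rangle^2}{d_i^2},
\]
where $v$ ranges over unit vectors orthogonal to $V^*$.

Let $J$ be the set of trending series of one type. For such $v$, we have $\E_\varepsilon\langle v,K\varepsilon\rangle^4\le3\mu_{l+1,T}^2$. The deviation of $\sum_{i\in J}\langle v,K\varepsilon_i\rangle^4$ from its mean is bounded, uniformly in $v$, by the Euclidean norm of the tensor
\[
\sum_{i\in J}\{(K\varepsilon_i)^{\otimes4}-\E(K\varepsilon_i)^{\otimes4}\}.
\]
Applying (G2) to each entry, the mean square of this norm is at most $Cn\|K\|_\HS^2\,\E_\varepsilon\|K\varepsilon\|^6=O(n)$. With Assumption \ref{a:trend}(c) and Minkowski's inequality, this gives
\[
\sup_v\sum_{i\in J}\langle v,\zeta_i\rangle^4\le3n_1\mu_{l+1}^2+o_p(n).
\]
By the Cauchy--Schwarz inequality and Lemma \ref{l:lln}, this type contributes at most $\sqrt3\,n_1\mu_{l+1}/(k\mu_{2k+4})+o_p(n)$ to the supremum. By \eqref{eq:mu}, $\mu_{l+1}/\mu_{2k+4}$ is bounded uniformly in $k\ge r$. Hence, for a constant $C_1$ that does not depend on $k$,
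\[
\vartheta_{k+1}\le C_1Tn_1/k+o_p(n_0T)\le\tau,\qquad\text{where }\tau=2C_1c_*n_0T .
\]

\step{Consistency and rate.} Lemma \ref{l:pert}(a) and \eqref{eq:h} give
\[
\frac{\delta^2}{1+\delta^2}\le\frac{4C_1c_*}{c_1}+o_p(1).
\]
Take $c_*=c_1\min(1,c_F)/(16C_1)$. Then $\delta\le1$, so $h\ge c_1n_0/2$ and $4\tau\le hs_F$. Part (a) follows from \eqref{eq:master} and \eqref{eq:mse}.

\step{Too few factors.} By Jensen's inequality and \eqref{eq:mu}, with $j=k-r+1\le k-r_1$,
\[
\E\log\frac{R_{k-r}}{R_{k-r_1}}\ge\E\log\Big(1+\frac{\mu_jZ_j^2}{R_j}\Big)\ge\E\log\Big(1+\frac{\mu_jZ_j^2}{\E R_j}\Big)\ge\frac{c_2}k,
\]
where $c_2>0$ does not depend on $k$.

As in Appendix \ref{app:1}, the event $\mathcal A=\{\|P_{F^1}K\|_\HS<\gamma\}$ has probability bounded away from zero for every $\gamma\in(0,1)$. By Assumption \ref{a:F}, $\|P_F-P_{F^1}-P_{F^0}\|=o_p(1)$ and $\|P_{F^0}K\|_\HS^2=O_p(T^{-1})$. So $\|P_FK\|_\HS\le\gamma+o_p(1)$ on $\mathcal A$.

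Let $V^\circ$ contain the columns of $F^1$ and the $k-r_1$ leading eigenvectors of $KK'$. Then $\max_i\|M_{V^\circ}m_i\|=o_p(1)$, and $Q_0(V^\circ)\le C_2n_0$ with $C_2$ not depending on $k$. Suppose that $\mathcal A$ occurs and that $\|MF\|^2\le\gamma^2c_FT$, so that $\|MP_F\|\le\gamma$. Lemma \ref{l:red} and Lemma \ref{l:psi}(ii)--(iii) give
\[
n_1(c_2/k-C\gamma^2)\le C_2n_0+o_p(n).
\]
Take $C_*=C_2/c_2$. Under the condition of part (b) we have $n=O(n_1)$, and for small $\gamma$ the last inequality has probability tending to zero. Part (b) follows from \eqref{eq:mse}. $\Box$

\section{Proof of Proposition \ref{p:3}}

In both cases we have shown that $\delta=o_p(1)$, so $\wh v_i\le C$ for all $i\in\I_0$. Since $n\le T^C$, Lemma \ref{l:small} with $p$ large gives $d_i\ge T^{-1/8}$ for all $i\in\I_1\setminus\mathcal E$. For these series, $\wh v_i\ge a_i^2d_i^2/T\ge cT^{3/4}$. Hence $\I_0\subset\wh\I\subset\I_0\cup\mathcal E$.

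Lemma \ref{l:red} is deterministic on the event $\|X\|_\HS\le T^C$, so it applies to the second fit, although $\wh\I$ is random. Mark the objects of this fit with a tilde. Repeat the argument after Lemma \ref{l:pert} with $r$ factors, now setting aside all of the at most $k$ trending series in $\wh\I$. Then $Y_1$ is empty and $\vartheta_{r+1}\le\|\Xi_0\|^2$. Lemma \ref{l:pert}(a) and \eqref{eq:h} give
\[
\tilde\delta^2=O_p(\log T/n_0+1/T).
\]
So all regular series pass the test again.

The spaces $\tilde V$ and $\spn(F)$ both have dimension $r$. Therefore
\[
\|P_{\tilde V}-P_F\|=\|M_{\tilde V}P_F\|\le\tilde\delta\sqrt{T/s_F}=O_p(T^{-\eta})
\]
for some $\eta\in(0,1/4)$. By (G1), Markov's inequality with a high negative moment, and a union bound, $\min_{i\in\I_1}\|(I-P_F)u_i\|\ge2T^{-\eta/2}$. Also, $\max_{i\in\I_1}\|u_i\|=O_p(\sqrt{\log T})$ by Gaussian concentration. Hence $d_i(\tilde V)\ge T^{-\eta/2}$ for all $i\in\I_1$. Every trending series in $\wh\I$ then has residual variance at least $cT^{1-\eta}>\sqrt T$, and it is removed. $\Box$

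\end{document}
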